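# Learning Treatment Targets without Measuring Proteins: A Sharp Identifiability Threshold for Generic Linear mRNA-Protein Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

Treating a gene network near a tipping point requires knowing which genes sustain its critical mode. A recent framework finds them from the joint covariance of all mRNAs and proteins, but single-cell RNA sequencing does not measure proteins. We determine when the mRNA covariance alone is enough, in the linearized stationary model with independent noise sources. Suppose that $k$ of the $n$ genes are regulators, and that their identities, the interactions, the degradation rates and the noise levels are all unknown. If $n\ge 2k+7$, almost every network is the only one with at most $k$ regulators that has its mRNA covariance, up to the units of time and protein. If $n\ge 2k+5$, it is one of finitely many. For $k\ge4$ the latter bound is exact, since below it almost every network has a continuum of indistinguishable alternatives. For $n\le 2k$, there is an open set of covariances for which any gene can be the treatment target. Given the mRNA degradation rates and explicit rank conditions, we recover the network by linear algebra. For fixed $k$ and bounded conditioning, $O(\log n)$ cells suffice.

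## 1 Introduction

Dynamical network biomarkers detect an approaching disease transition through the genes whose fluctuations grow (Chen et al., 2012). These genes need not be useful targets, because a gene can fluctuate strongly while only following the feedback loop that is losing stability. Anonymous (2027) therefore proposed to identify the system matrix of the mRNA-protein network from snapshots, by inverting a Lyapunov equation, and to rank targets by participation in the critical mode. The identifiability theory of that work assumes that every mRNA and every protein is measured in each cell and that the noise is known. Its real data contain only mRNA. There the proteins are eliminated by a fast-degradation approximation and a graph is supplied from correlations, a setting that its identifiability proposition does not cover.

This leaves open whether a steady-state transcriptome contains the information needed for treatment. General results on Lyapunov models do not settle the question. They assume that all variables are observed (Dettling et al., 2023), use interventions (Salehkaleybar, 2026), or identify selected effects between observed variables in a known graph (Garcez Vicente & Salehkaleybar, 2026). In an mRNA-protein network, every effect of one observed variable on another passes through a hidden one. Appendix A discusses related work further.

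We show that, in the linear model, the answer is decided by the fraction of genes that are regulators, and that the critical fraction is asymptotically one half. For comparison, about 8% of human genes encode transcription factors (Lambert et al., 2018). Our contributions are the following.

(a) **Identification from mRNA alone.** With $k$ regulators among $n\ge2k+7$ genes, a generic network is the unique explanation of its mRNA covariance with at most $k$ regulators, up to units. The regulators may form arbitrary feedback loops. Finite ambiguity holds from $n=2k+5$.

(b) **A matching impossibility result.** For $n\le2k+4$, a generic network is not even locally identifiable if $k\ge4$, and neither are the participation factors of its feedback modes if $k\ge9$. For $n\le2k$, the target gene can be entirely undetermined.

(c) **Reconstruction from few cells.** With known mRNA degradation rates and rank conditions that hold generically for $n\ge6k$, three linear-algebra steps recover the network and the covariance of the unmeasured proteins. Under quantitative versions of these conditions, the sample size is logarithmic in $n$.

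## 2 Preliminaries and Backgrounds

**Dynamic system for gene regulation.** Let $T\subseteq\{1,\dots,n\}$ be the set of *regulators*, with $|T|=k\ge1$. The other genes are *followers*. Their proteins do not affect transcription and are omitted. The deviations $m\in\mathbb R^n$ and $p\in\mathbb R^k$ of mRNAs and regulator proteins from equilibrium obey

$$
\mathrm d\begin{bmatrix}m\\p\end{bmatrix}=A\begin{bmatrix}m\\p\end{bmatrix}\mathrm dt+D^{1/2}\mathrm dw,\qquad
A=\begin{bmatrix}-\alpha&B\\E^\top&-\gamma\end{bmatrix},\qquad D=\begin{bmatrix}a&0\\0&b\end{bmatrix}. \tag{1}
$$

Here $w$ is a standard Brownian motion. The degradation rates $\alpha,\gamma$ and noise levels $a,b$ are positive diagonal matrices, and $B\in\mathbb R^{n\times k}$ is arbitrary. The columns of $E$ are the unit vectors $e_j$, $j\in T$, in increasing order. Protein units are chosen to make the translation rates equal to one.

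A *network* is a set $T$ together with parameters $\theta=(\alpha,\gamma,B,a,b)$ for which $A$ is Hurwitz. There are $d=nk+2n+2k$ parameters. We call $\theta$ *generic* if they are algebraically independent over $\mathbb Q$. This excludes a Lebesgue-null set.

**Snapshot data.** Write the stationary covariance as $\Sigma=\begin{bmatrix}C&X\\X^\top&P\end{bmatrix}$. The equation $A\Sigma+\Sigma A^\top+D=0$ has blocks

$$\alpha C+C\alpha=BX^\top+XB^\top+a, \tag{2}$$
$$\alpha X+X\gamma=BP+CE, \tag{3}$$
$$\gamma P+P\gamma=E^\top X+X^\top E+b. \tag{4}$$

A snapshot consists of $N$ independent cells from $\mathcal N(0,C)$, so $C$ carries all of its information. Changing the time unit by $c>0$ gives the network

$$c\cdot\theta=(c\alpha,\ c\gamma,\ c^2B,\ ca,\ b/c),$$

which has the same $C$. We call $\theta$ and $c\cdot\theta$ *equivalent*.

**Treatment targets.** The spectrum of $A$ consists of the numbers $-\alpha_i$ for followers $i$ and the eigenvalues of the $2k\times2k$ regulator block $A_T$. We call the latter *feedback modes*. Only they can be driven to criticality by a change in regulation. For a simple eigenvalue $\lambda$, the participation factor of node $i$ is $\kappa(i)=\partial\lambda/\partial A_{ii}$, the $i$-th diagonal entry of the spectral projector. It is the first-order effect of a diagonal intervention at $i$ (Anonymous, 2027, Lemma 1). Equivalent networks have the same participation factors.

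## 3 Addressed Problem and Challenging Issues

**Problem 1 (Treatment from the transcriptome).** *Given only $C$, recover $T$ and $\theta$ up to equivalence, and hence the participation factors.*

**Challenging issues.** With proteins observed, (2)–(4) are linear in the unknown parameters. Without them, $X$ and $P$ are also unknown, so the equations are bilinear and a full-rank Jacobian does not imply uniqueness. A competing network may have different regulators and need not be generic. Finally, (2) only involves the product $BX^\top+XB^\top$, which has a continuum of factorizations. As in factor analysis, this seems to prevent us from assigning hidden variables to particular genes.

## 4 Proposed Method: Followers as Probes of Hidden Proteins

The argument has five steps. **(S1)** expresses follower covariances through the protein dynamics. **(S2)** and **(S3)** locate the identifiability threshold. **(S4)** gives an explicit reconstruction, and **(S5)** bounds its error from finitely many cells.

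**(S1) Followers sample a transfer function.** Define the rational matrices $L(s)$, of size $n\times k$, and $S(s)$, $K(s,t)$, of size $k\times k$, by

$$
\begin{bmatrix}L(s)\\S(s)\end{bmatrix}=(sI-A)^{-1}\begin{bmatrix}X\\P\end{bmatrix},\qquad K(s,t)=\frac{S(s)^\top+S(t)}{s+t}. \tag{5}
$$

**Lemma 1.** *Append two followers with degradation rates $s,t$ and regulation rows $u^\top,v^\top$. The covariances of the first with $m$, with $p$ and with the second are $L(s)u$, $S(s)u$ and $u^\top K(s,t)v$. A follower's noise level affects only its own variance.*

*Proof.* By the Lyapunov equation, the covariance $y$ of the first follower with $(m,p)$ solves $(sI-A)y=\begin{bmatrix}X\\P\end{bmatrix}u$. The other statements follow from (2). ∎

The function $S$ is the Laplace transform of the protein autocovariance. Followers with different lifetimes thus record temporal information in a single snapshot.

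**(S2) Identifiability above the threshold.**

**Theorem 1 (Identification from mRNA alone).** *Let $\theta$ be a generic network with $n$ genes and $k$ regulators. Consider all networks with at most $k$ regulators, generic or not and with any regulator set, that have the same $C$.*

*(a) If $n\ge2k+5$, they form finitely many equivalence classes.*

*(b) If $n\ge2k+7$, each has the same regulators as $\theta$ and is equivalent to $\theta$.*

The proof is in Appendices B–D. Part (a) is a rank computation at a modular network. For (b), we delete two genes that are followers in both competing networks. By (a), the competitor's remaining parameters cannot vary with those two genes. Agreement on them therefore becomes an identity between rational functions, valid for all lifetimes. Its poles determine the time scale up to a factor and an inversion, and positivity of the noise excludes the inversion. Translation then ties each hidden protein to its gene.

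**(S3) Impossibility below the threshold.**

**Theorem 2 (Sharpness).**

*(a) If $k\ge4$ and $n\le2k+4$, every generic network lies on a smooth family of networks with the same $T$ and $C$ that meets a continuum of equivalence classes.*

*(b) If moreover $k\ge9$, the vector of participation factors of each feedback mode is nonconstant on that family.*

*(c) Let $k\le n\le2k$ and $\epsilon>0$. There is a nonempty open set $\mathcal O$ of positive definite matrices with the following property. For every $C\in\mathcal O$ and every gene $j$, some network with $k$ regulators, including $j$, has mRNA covariance $C$, all degradation rates in $[\frac12,2]$, and a simple dominant eigenvalue in $(-\epsilon,0)$ satisfying*

$$|\kappa(m_j)-\tfrac12|+|\kappa(p_j)-\tfrac12|+\sum_{i\notin\{m_j,p_j\}}|\kappa(i)|<\epsilon .$$

The proof is in Appendix E. For $k\ge4$, generic identifiability up to finitely many classes therefore holds exactly when $n\ge2k+5$. In the situation of (c), even with infinitely many cells, no rule selects the right gene with worst-case probability above $1/n$.

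**(S4) Explicit reconstruction.** Suppose now that $\alpha$ and $k$ are known. Partition the genes into blocks $I_1,I_2,I_3$, and put

$$V=[B\ \ X],\qquad W=[\alpha V\ \ V],\qquad J=\begin{bmatrix}0&I_k\\I_k&0\end{bmatrix},\qquad M=VJV^\top .$$

Let $V_l$ consist of the rows of $V$ in $I_l$, and let $C_j$ be the $j$-th column of $C$. We write $[\cdot]_r$ for a best rank-$r$ approximation and $^+$ for the pseudoinverse.

1. *Remove the mRNA noise.* Set the off-diagonal blocks of $M$ equal to those of $\alpha C+C\alpha$. Set $M_{11}=M_{12}[M_{32}]_{2k}^+M_{31}$, and define the other diagonal blocks cyclically.
2. *Find the regulators.* Let $U=MQ/\sqrt n$, where $Q$ holds the top $2k$ right singular vectors of $M$. Fit $C_j\approx\alpha Ux_j+Uy_j$ by least squares. Let $T$ be the $k$ genes with the smallest residuals in sup norm, and set $X=[Ux_j]_{j\in T}$.
3. *Recover the protein layer.* Put $Y=\alpha X-CE$, $\Xi=[Y\ \ X]$ and $H=\Xi^+M(\Xi^+)^\top$. In terms of the $k\times k$ blocks of $H$, return
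$$P^{-1}=H_{12},\qquad \gamma_j=\frac{(H_{22})_{jj}}{2(H_{12})_{jj}},\qquad B=(Y+X\gamma)H_{12}.$$

**Assumption 1.** *Each $V_l$ has rank $2k$, $W$ has rank $4k$, and $C_j\notin\operatorname{im}W$ for every follower $j$.*

**Theorem 3 (Exact reconstruction).**

*(a) Under Assumption 1, the procedure returns the true $T,X,P,\gamma,B$. Equations (2) and (4) then give $a$ and $b$.*

*(b) Fix a zero pattern for $B$. Suppose there are $k$ disjoint groups of six genes, two from each block, each consisting of a regulator and five followers that it is allowed to regulate. Then Assumption 1 holds for almost every network with that pattern. In particular, it holds for almost every unrestricted network if each block has at least $2k$ genes.*

The proof is in Appendix F. Part (b) covers sparse networks, and the procedure is not told the pattern.

**(S5) Finite-sample accuracy of the treatment target.** Let $\Pi$ be the orthogonal projector onto $\operatorname{im}W$.

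**Assumption 2.** *For some $\Lambda\ge\max(2,k)$:*

- *the norm $\|P^{-1}\|_2$ and all entries of $\alpha,\gamma,B,\Sigma$ are at most $\Lambda$ in absolute value;*
- *the smallest singular values of $V_1,V_2,V_3,W$ are at least $\sqrt n/\Lambda$, and these matrices have full column rank;*
- *$\|C_j-\Pi C_j\|_\infty\ge1/\Lambda$ for every follower $j$.*

**Theorem 4 (Logarithmically many cells).** *There is an absolute constant $c_0$ with the following property. Under Assumption 2, let $\epsilon,\zeta\in(0,1)$, and run the procedure with the true $\alpha$ and $k$ on the sample covariance of*

$$N\ge\Lambda^{c_0}\epsilon^{-2}\log(n/\zeta)$$

*cells. With probability at least $1-\zeta$, it returns $T$ exactly and every entry of $B$ and $\gamma$ within $\epsilon$.*

*Let $\lambda$ be a simple eigenvalue of $A_T$ at distance $\delta_\lambda$ from the others, and let $r=\max_{|z-\lambda|=\delta_\lambda/2}\|(zI-A_T)^{-1}\|_2$. If $\epsilon\le1/(4kr)$, then on the same event its participation factors are estimated within $2k\delta_\lambda r^2\epsilon$.*

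The next statement shows that $\Lambda$ need not grow with the number of genes.

**Proposition 1.** *Fix a generic regulator block, including its noise levels. Draw the followers' pairs $(\alpha_i,B_{i\cdot})$ independently from a density with compact support in $(0,\infty)\times\mathbb R^k$, and let their noise levels lie in a fixed compact subset of $(0,\infty)$. For a fixed balanced partition, Assumption 2 holds with a constant $\Lambda$ with probability tending to one as $n\to\infty$.*

Both proofs are in Appendix G.

## 5 Examples on a Master-Regulator Network

For $k=1$, let $\alpha,\gamma,B,X,P$ denote the scalars belonging to the regulator itself. Put

$$\chi(s)=(s+\alpha)(s+\gamma)-B,\qquad \tau=X/P,\qquad \nu=\alpha+\tau,\qquad g=\gamma+B/\tau .$$

Writing $m$ for the regulator's mRNA, (3) and (5) give

$$S(s)=\frac{P(s+\nu)}{\chi(s)},\qquad L_m(s)=\frac{X(s+g)}{\chi(s)},\qquad C_{mm}=X(\alpha+\gamma-B/\tau). \tag{6}$$

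Distinct followers with rates $s_i,s_j$ satisfy $C_{ij}=C_{mi}C_{mj}Z(s_i,s_j)$, where

$$Z(s,t)=\frac{K(s,t)}{L_m(s)L_m(t)}=\frac{P}{X^2}\,\frac{(s+\nu)\chi(t)+(t+\nu)\chi(s)}{(s+t)(s+g)(t+g)}. \tag{7}$$

**Recovery near the tipping point.** Give the regulator $\alpha=\gamma=1$, $a=b$ and $B\in(\frac12,1)$. Its slow eigenvalue $-1+\sqrt B$ tends to zero as $B\to1$. Add six followers with distinct rates and nonzero loadings, two in each block. Large loadings make each follower more variable than the regulator, although its participation factor is zero.

Assumption 1 holds for all these parameter values. Equations (2)–(4) give $\tau=(1+B)/(3-B)$, so $S$ is strictly decreasing on $(0,\infty)$ and each $V_l$ has rank two. Also,

$$\chi(-\nu)=\frac{(1-B)(1-6B+B^2)}{(3-B)^2}\ne0 .$$

Thus $\chi,\ s\chi,\ s+\nu,\ s(s+\nu)$ span the cubics, and $W$ has rank four. Up to nonzero row factors, the follower rows of $[V\ \alpha V\ \alpha^2V]$ are values of polynomials of degree at most four. A fifth divided difference annihilates them and has six nonzero coefficients. Identity (15) in Appendix G then shows that no follower column lies in $\operatorname{im}W$.

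**Equal lifetimes.** If all followers have one rate $s$, then, after their loadings and noise levels are refitted, $C$ constrains the regulator's five parameters only through $C_{mm}$ and $Z(s,s)$. No number of such followers identifies the network. Genericity therefore cannot be dropped from Theorem 1.

## 6 Conclusions

In the linear mRNA-protein model, the variety of mRNA lifetimes can replace protein measurements. When regulators make up slightly less than half of the genes or fewer, one stationary mRNA covariance generically determines the network up to units, and with it the treatment targets. Beyond one half it does not. Appendix H states the limitations.

## References

Anonymous. Learning early treatment strategy from snapshots for mRNA-protein regulatory networks. Submitted to ICLR, 2027.

T. W. Anderson and H. Rubin. Statistical inference in factor analysis. *Third Berkeley Symposium*, vol. 5, 1956.

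P. A. Bekker and J. M. F. ten Berge. Generic global identification in factor analysis. *Linear Algebra Appl.*, 264, 1997.

L. Chen, R. Liu, Z. Liu, M. Li, and K. Aihara. Detecting early-warning signals for sudden deterioration of complex diseases by dynamical network biomarkers. *Sci. Rep.*, 2:342, 2012.

R. Connelly. Generic global rigidity. *Discrete Comput. Geom.*, 33, 2005.

P. Dettling, R. Homs, C. Améndola, M. Drton, and N. R. Hansen. Identifiability in continuous Lyapunov models. *SIAM J. Matrix Anal. Appl.*, 44, 2023.

A. L. Garcez Vicente and S. Salehkaleybar. Identifiability from stationary covariance in linear SDEs with reciprocal interactions and latent variables. arXiv:2610.31310, 2026.

A. Gupta et al. Inferring gene regulation from stochastic transcriptional variation across single cells at steady state. *PNAS*, 119, 2022.

E. Joly-Smith, Z. J. Wang, and A. Hilfinger. Inferring gene regulation dynamics from static snapshots of gene expression variability. *Phys. Rev. E*, 104, 2021.

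T. Kailath and A. H. Sayed. Displacement structure: theory and applications. *SIAM Review*, 37, 1995.

S. A. Lambert et al. The human transcription factors. *Cell*, 172, 2018.

A. Massarenti and M. Mella. Bronowski's conjecture and the identifiability of projective varieties. *Duke Math. J.*, 173, 2024.

C. O. Recke and N. R. Hansen. Identifiability and estimation in continuous Lyapunov models. arXiv:2603.17142, 2026.

S. Salehkaleybar. One intervention per component is enough: towards identifiability in linear stochastic dynamics from steady state. arXiv:2609.19955, 2026.

R. Schwank and M. Drton. Non-parametric recovery of causal diffusion mechanisms from steady-state observations. arXiv:2606.30467, 2026.

G. Varando and N. R. Hansen. Graphical continuous Lyapunov models. *UAI*, 2020.

P.-Å. Wedin. Perturbation theory for pseudo-inverses. *BIT*, 13, 1973.

## A Detailed Background and Related Work

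Model (1) is a graphical continuous Lyapunov model (Varando & Hansen, 2020). With full observation and known noise, global identifiability is governed by the absence of two-cycles (Dettling et al., 2023). Anonymous (2027) proves generic identifiability on a connected component of the fully observed mRNA-protein model. Other positive results for fully observed systems use higher cumulants (Recke & Hansen, 2026), interventions (Salehkaleybar, 2026) or an acyclic structure (Schwank & Drton, 2026). The closest result with hidden variables is that of Garcez Vicente & Salehkaleybar (2026). Given the graph and the diffusion matrix, they use observed root nodes as instruments for effects between observed variables. Theorem 1 assumes none of this knowledge and also recovers the hidden part of the system.

Reporters with unequal time scales were used by Joly-Smith et al. (2021) to detect properties of upstream dynamics, such as feedback, in static data. Gupta et al. (2022) proposed using the intrinsic fluctuations of transcription factors to infer regulation. Both ideas underlie our analysis.

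Our threshold plays the role of the Ledermann bound in factor analysis (Bekker & ten Berge, 1997). Equation (2) is a displacement-rank identity (Kailath & Sayed, 1995), and Step 1 of the reconstruction adapts the completion argument of Anderson & Rubin (1956). Transferring genericity to a competing solution is familiar from rigidity theory (Connelly, 2005). Deriving uniqueness from a dimension statement with slight slack has a counterpart for secant varieties (Massarenti & Mella, 2024).

## B Generic Properties

The entries of $\Sigma$ are rational functions of $\theta$ over $\mathbb Q$. A matrix of such functions attains its largest rank at every generic point. A rank lower bound can therefore be checked at one *witness* with $A$ Hurwitz, even if its noise levels are not positive.

We also use the Jacobian criterion: at a generic point, the transcendence degree over $\mathbb Q$ of the values of a family of algebraic functions equals the rank of their Jacobian.

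The *standard regulator* has $\alpha=\gamma=1$, $B=0$, $a=4$ and $b=0$. For it,

$$X=P=1,\qquad L_m(s)=\frac1{s+1},\qquad S(s)=\frac{s+2}{(s+1)^2}.$$

For every network, (5) says

$$(s+\alpha)L(s)=X+BS(s),\qquad (s+\gamma)S(s)=P+E^\top L(s). \tag{8}$$

**Lemma 2.** *Let $\theta$ be generic.*

*(i) The $n+k$ rows of $L$ and $S$, as functions of $s$, are linearly independent over $\mathbb C$.*

*(ii) $L(s)$ has rank $k$ for all but finitely many $s$.*

*(iii) If $n>2k$, the map $\Phi(s,u)=L(s)u$ has a rational left inverse $\Psi$ with coefficients in $\mathbb Q(\theta)$.*

*Proof.* Statement (i) says that the controllability matrix of $(A,\begin{bmatrix}X\\P\end{bmatrix})$ has full row rank, so a witness suffices. Take $k$ uncoupled standard regulators. Attach all followers to the first, with loading one and distinct rates $\rho\ne1$. The row of such a follower has a pole at $-\rho$ with residue $S(\rho)+S(-\rho)=4/(1-\rho^2)^2$, and no other row has that pole. The remaining rows are independent because $1/(s+1)$ and $(s+2)/(s+1)^2$ are.

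At this witness $E^\top X=I$. Since $L(s)=X/s+O(s^{-2})$, (ii) follows.

For (iii), choose $\ell\ne0$ over $\mathbb Q(\theta)$ with $\ell^\top[B\ X]=0$. By (8), $y=L(s)u$ satisfies $s\,\ell^\top y+\ell^\top\alpha y=0$. By (i), $\ell^\top y$ is not identically zero. Hence $s=-\ell^\top\alpha y/\ell^\top y$, and (ii) then gives $u$ rationally. ∎

## C Proof of Theorem 1(a)

We write $\delta$ for a first-order variation. The *time direction* is the tangent of $c\mapsto c\cdot\theta$ at $c=1$. We prove the following statement.

**Proposition 2.** *If $n\ge2k+5$ and $\theta$ is generic, the kernel of $\mathrm dC$ is spanned by the time direction.*

A *module* consists of one regulator and one follower $r$, called its reporter, with rate $\rho$ and loading $\beta$. It has eight parameters. We use the notation of Section 5 and take $X,P$ as coordinates in place of the regulator's $a,b$, as (2)–(4) allow. By Lemma 1, $L_r(s)=\beta K(\rho,s)$ and $C_{mr}=\beta L_m(\rho)$.

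### C.1 Step 1: Couplings between modules

**Lemma 3.** *At two uncoupled generic modules, the derivative of the four cross-covariances of their mRNAs with respect to the four entries of $B$ that couple them is invertible.*

*Proof.* Use a witness with all rates equal to one, $B=0$ and $\beta=X=1$ in both modules, and $P_1\ne P_2$. Put $h_i=P_i/2+1/4$, and let $L^{(i)}=(L_m,L_r)$ for module $i$. From (6),

$$L^{(i)}(1)=(\tfrac12,\ h_i),\qquad \tfrac12(L^{(i)})''(1)=(\tfrac18,\ \tfrac{h_i}2+\tfrac3{32}).$$

An impulse at $m_2$ produces the response $e^{-t}$ in $m_2$ and $t^2e^{-t}/2$ in $r_2$. The coupling $p_1\to m_2$ therefore gives $(m_1,r_1)$ the covariance $L^{(1)}(1)$ with $m_2$ and $\frac12(L^{(1)})''(1)$ with $r_2$. The coupling $p_1\to r_2$ gives covariance $L^{(1)}(1)$ with $r_2$ only.

Order the rows as $p_1\to m_2$, $p_1\to r_2$, $p_2\to r_1$, $p_2\to m_1$, and the columns as $m_1m_2$, $m_1r_2$, $r_1m_2$, $r_1r_2$. The derivative is

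$$\begin{bmatrix}\frac12&\frac18&h_1&\frac{h_1}2+\frac3{32}\\[2pt]0&\frac12&0&h_1\\[2pt]0&0&\frac12&h_2\\[2pt]\frac12&h_2&\frac18&\frac{h_2}2+\frac3{32}\end{bmatrix},$$

with determinant $(h_2-h_1)/32\ne0$. ∎

### C.2 Step 2: Five fixed lifetimes determine a module

Let $F(s)=L_r(s)/L_m(s)=C_{mr}Z(\rho,s)$.

**Lemma 4.** *At a generic module, a variation vanishes if it fixes $C_{mm},C_{mr},C_{rr}$ and the values of $F$ at five distinct regular points.*

*Proof.* By (6),

$$F(s)=\frac{f_0\,q(s)}{(s+\rho)(s+g)},\qquad f_0=\frac{\beta S(\rho)}X,\qquad q(s)=\chi(s)+\chi(\rho)\frac{s+\nu}{\rho+\nu}.$$

The numerator of $\delta F$ has degree at most four, so $\delta F\equiv0$. It remains to check a rank condition. We do so at the standard regulator with $\rho=2$ and $\beta=1$.

There $q(s)=(s+1)^2+\frac94(s+2)$ is nonzero at $-1$ and $-2$. The double poles of $\delta F$ give $\delta\rho=\delta g=0$, and then $\delta f_0=0$ and $\delta q=0$. Hence the variation fixes

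$$g,\qquad \chi(\rho)=\tfrac12q(\rho),\qquad \alpha+\gamma+\frac{\chi(\rho)}{\rho+\nu},\qquad \frac{C_{mr}}{f_0C_{mm}(\rho+g)}=\frac{\tau}{(\rho+\nu)(\alpha+\gamma-B/\tau)} .$$

The third quantity is the linear coefficient of $q$. With $\delta\nu=\delta\alpha+\delta\tau$, the four conditions read

$$\delta\gamma+\delta B=0,\qquad 3\delta\alpha+3\delta\gamma=\delta B,\qquad \delta\alpha+\delta\gamma=\tfrac9{16}\delta\nu,$$
$$\delta\tau-\tfrac14\delta\nu-\tfrac12(\delta\alpha+\delta\gamma-\delta B)=0 .$$

The first three give $(\delta\gamma,\delta\alpha,\delta\nu,\delta\tau)=(-1,\frac43,\frac{16}{27},-\frac{20}{27})\,\delta B$. The fourth becomes $-\frac59\delta B=0$, so all these variations vanish. Finally, $C_{mm}$ fixes $X$ and hence $P$, $f_0$ fixes $\beta$, and $C_{rr}$ fixes the reporter's noise. ∎

### C.3 Step 3: Six followers determine their own lifetimes

**Lemma 5.** *For one generic regulator and six generic follower rates $s_i$, a variation of the regulator and the rates that fixes $C_{mm}$ and all $Z(s_i,s_j)$, $i\ne j$, is a multiple of the time direction.*

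*Proof.* The time direction is always a solution, so a witness suffices. Take the standard regulator and algebraically independent positive rates. Let $\delta$ be the variation of the regulator's five parameters, let $\eta_i$ be that of $s_i$, and let $Z_1$ be the derivative of $Z$ in its first argument. The equations are

$$\delta C_{mm}=0,\qquad \delta Z(s_i,s_j)+\eta_iZ_1(s_i,s_j)+\eta_jZ_1(s_j,s_i)=0\quad(i\ne j). \tag{9}$$

Differentiating (7) gives

$$Z_1(s,t)=-\frac{(s+t+2)\big((t+3)s+t^2+t+2\big)}{(t+1)(s+1)^2(s+t)^2}, \tag{10}$$

which is negative for $s,t>0$. For any three followers, the determinant of (9) in their three unknowns $\eta_i$ is a sum of two terms of the same sign. Thus $\delta$ determines all the $\eta_i$.

Let $d_f$ be the dimension of the solution space with $f\ge3$ followers. It does not depend on the choice of algebraically independent rates, and $4=d_3\ge d_4\ge d_5\ge d_6\ge1$. Suppose that $d_6\ge2$. Then $d_f=d_{f+1}\ge2$ for some $f\in\{3,4,5\}$.

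Take any solution for $s_1,\dots,s_f$. Since $d_f=d_{f+1}$, it extends to any further independent rate $s$. The new multiplier $\xi(s)$ is a rational function of $s$, given by the equation pairing $s$ with $s_1$. Now drop $s_f$ and add another independent rate $t$. The solution extends again, and the equation with $s_1$ shows that the new multiplier is $\xi(t)$. Such pairs $(s,t)$ are dense in the positive quadrant, so

$$\delta Z(s,t)+\xi(s)Z_1(s,t)+\xi(t)Z_1(t,s)\equiv0. \tag{11}$$

For fixed $t$, the first and third terms are bounded as $s\to\infty$ and have denominators dividing $(s+1)^2(s+t)^2$. By (10),

$$\xi(s)(s+t+2)\big((t+3)s+t^2+t+2\big)$$

is a polynomial in $s$ of degree at most four. The roots of both linear factors move with $t$, so $\xi$ is a polynomial of degree at most two. The double pole of (11) on $s+t=0$ gives $\xi(s)+\xi(-s)=0$. Hence $\xi(s)=cs$.

After subtracting $c$ times the time direction, we have $\delta Z\equiv0$. The double pole at $s=-1$ gives $\delta g=0$. The coefficients of $s^2t$, $s^2$, $st$ and $1$ in the numerator of (7) then show that $P/X^2$, $\nu$, $\alpha+\gamma$ and $\alpha\gamma-B$ are fixed. At the standard regulator, the last two give $\delta B=0$. It follows in turn that $\delta\gamma=\delta\alpha=\delta\tau=0$ and $\delta X=\delta P=0$. Thus $d_f=1$, a contradiction. ∎

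### C.4 Step 4: Assembly

Let $n=2k+5$. Take $k$ uncoupled modules and five extra followers, with the module parameters and the extra rates $s_1,\dots,s_5$ jointly generic. Each extra follower has loading one on the first protein and $\varepsilon\ne0$ on the others.

Let $\delta\theta\in\ker\mathrm dC$. Between two uncoupled modules, only their four couplings affect the cross-covariances to first order. By Lemma 3, all these couplings have zero variation. We may therefore differentiate the formulas for uncoupled modules. For extra followers $e\ne e'$, these are

$$\frac{C_{e,r_j}}{C_{e,m_j}}=F^{(j)}(s_e),\qquad C_{ee'}=\sum_jC_{e,m_j}C_{e',m_j}Z^{(j)}(s_e,s_{e'}).$$

Consequently the variations of the modules and rates fix every module's $2\times2$ mRNA covariance and satisfy

$$\delta[F^{(j)}(s_e)]=0,\qquad \delta[Z^{(1)}(s_e,s_{e'})]+\varepsilon^2\sum_{j\ge2}\omega_{jee'}\,\delta[Z^{(j)}(s_e,s_{e'})]=0. \tag{12}$$

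Here brackets denote total variations, including those of the rates, and the $\omega_{jee'}$ do not depend on $\varepsilon$.

Consider this linear system at $\varepsilon=0$. Since $F^{(1)}(s)=C_{m_1r_1}Z^{(1)}(\rho_1,s)$, Lemma 5 applies to the first regulator with the rates $\rho_1,s_1,\dots,s_5$. After subtracting a multiple of the time direction, all $\delta s_e$ vanish. Lemma 4 then makes every module variation vanish.

The solution space is thus one-dimensional at $\varepsilon=0$, and hence also for small $\varepsilon\ne0$. The variations of the extra loadings and noise levels are determined by $C_{e,m_j}$ and $C_{ee}$. This gives a witness for Proposition 2 at $n=2k+5$.

For larger $n$, add one follower at a time. By Lemmas 1 and 2(iii), its covariances determine the variations of its rate and loadings, and its variance determines that of its noise. This proves Proposition 2. ∎

### C.5 Step 5: From rank to finiteness

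Let $\theta'$ have $k'\le k$ regulators and the same $C$. Rescale time so that $\alpha_1'=\alpha_1$. By Proposition 2, the field $\mathbb F=\mathbb Q(C,\alpha_1)$ has transcendence degree $d$. It is contained in $\mathbb Q(\theta')$, which has $nk'+2n+2k'\le d$ generators. Therefore

$$k'=k,\qquad \theta'\text{ is generic},\qquad \theta'\text{ is algebraic over }\mathbb F. \tag{13}$$

By Proposition 2 again, $\theta'$ is isolated in its fibre under the map $(C,\alpha_1)$. For each regulator set, this fibre is semialgebraic and consists of isolated points, so it is finite. This proves Theorem 1(a). ∎

## D Proof of Theorem 1(b)

### D.1 Step 1: Two followers yield a rational identity

Let $\theta'$ be a competitor with regulator set $T'$. Choose two genes $e,f\notin T\cup T'$. Deleting them gives networks $\theta_0,\theta_0'$ on $n-2\ge2k+5$ genes with equal mRNA covariances. After rescaling $\theta'$, (13) shows that $\theta_0'$ is generic, has $k$ regulators and is algebraic over $\mathbb Q(\theta_0)$. From now on, matrices such as $A,L,S,K$ and their primed versions refer to $\theta_0$ and $\theta_0'$.

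Put $\mathbb K=\mathbb Q(\theta_0,\theta_0')$ and $z_e=(\alpha_e,B_{e\cdot}^\top)$, and define $z_f,z_e',z_f'$ likewise. The coordinates of $(z_e,z_f)$ are algebraically independent over $\mathbb K$.

Lemma 1 gives $\Phi(z_e)=\Phi'(z_e')$. By Lemma 2(iii), the coordinates of $z_e$ lie in $\mathbb K(z_e')$. Hence those of $z_e'$ are also algebraically independent over $\mathbb K$, and we may apply $\Psi'$. It follows that $z_e'=\psi(z_e)$, where $\psi=\Psi'\circ\Phi$ is birational with inverse $\Psi\circ\Phi'$. In the same way, $z_f'=\psi(z_f)$.

The covariances involving $e$ and $f$ agree at a point that is algebraically independent over $\mathbb K$, so they agree identically. Writing $(s',u')=\psi(s,u)$ and $(t',v')=\psi(t,v)$, we obtain

$$L(s)u=L'(s')u',\qquad u^\top K(s,t)v=u'^\top K'(s',t')v'. \tag{14}$$

### D.2 Step 2: Lifetimes agree up to scale or inversion

The matrix $S(0)+S(0)^\top$ is the protein block of $-A^{-1}\Sigma-\Sigma A^{-\top}=A^{-1}DA^{-\top}$. It is therefore positive definite.

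The second identity in (14) can be written as

$$(s'+t')\,u^\top\big(S(s)^\top+S(t)\big)v=(s+t)\,u'^\top\big(S'(s')^\top+S'(t')\big)v' .$$

Every denominator here is a product of a polynomial in $(s,u)$ and a polynomial in $(t,v)$. We may thus set $t=-s$. Since $S(s)^\top+S(-s)\not\equiv0$, we get $s'(s,u)=-s'(-s,v)$ identically. Hence $s'=\varphi(s)$ for an odd rational function $\varphi$.

The same argument applies to $\psi^{-1}$, so $\varphi$ has degree one. An odd Möbius map preserves $\{0,\infty\}$, and therefore

$$\varphi(s)=cs\qquad\text{or}\qquad\varphi(s)=c/s .$$

Here $c>0$ because $\varphi(\alpha_e)=\alpha_e'$. By (14) and Lemma 2(ii), $u'=R(s)u$ for a rational matrix $R$.

### D.3 Step 3: Positivity excludes the inversion

Put $G(s)=\begin{bmatrix}I\\S(s)\end{bmatrix}$, so that $G(s)^\top JG(t)=S(s)^\top+S(t)$. Define

$$\widetilde G(s)=c^{-1/2}G'(cs)R(s)\qquad\text{or}\qquad \widetilde G(s)=c^{-1/2}s\,G'(c/s)R(s)$$

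in the two cases. Then (14) gives $G(s)^\top JG(t)=\widetilde G(s)^\top J\widetilde G(t)$.

By Lemma 2(i) and $S(\infty)=0$, the rows of $G$ are linearly independent functions. We can thus choose a basis of $\mathbb R^{2k}$ of the form $G(s_i)u_i$, with $\widetilde G$ regular at each $s_i$. The vectors $\widetilde G(s_i)u_i$ have the same nonsingular Gram matrix with respect to $J$. They also form a basis, and the map $O$ between the two bases satisfies $O^\top JO=J$. Moreover $\widetilde G(s)=OG(s)$, because the columns of the difference are $J$-orthogonal to a basis.

Comparing the upper and lower blocks gives

$$O_{21}+O_{22}S(s)=S'(\varphi(s))\big(O_{11}+O_{12}S(s)\big). \tag{$*$}$$

Suppose that $\varphi(s)=c/s$, and let $s\to0$. Since $S'(\infty)=0$, the lower block of $OG(0)$ vanishes. Then

$$S(0)+S(0)^\top=(OG(0))^\top J\,(OG(0))=0,$$

which contradicts positive definiteness. So $\varphi(s)=cs$. Replacing $\theta'$ by $c^{-1}\cdot\theta'$, and rescaling $\psi$ accordingly, we may assume $c=1$.

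### D.4 Step 4: Translation fixes the hidden coordinates

Letting $s\to\infty$ in $(*)$ gives $O_{21}=0$. From $O^\top JO=J$, we get that $O_{11}^\top O_{22}=I$ and that $O_{12}^\top O_{22}$ is skew-symmetric. We also have

$$R=O_{11}+O_{12}S,\qquad S'R=O_{22}S,\qquad L'R=L .$$

Multiply $(s+\gamma')S'=P'+E'^\top L'$ on the right by $R$, and substitute $sS=P+E^\top L-\gamma S$ from (8). This yields

$$(O_{22}P-P'O_{11})+(O_{22}E^\top-E'^\top)L(s)+(\gamma'O_{22}-O_{22}\gamma-P'O_{12})S(s)=0 .$$

The first coefficient vanishes by letting $s\to\infty$. The other two then vanish by Lemma 2(i).

Since $E'^\top=O_{22}E^\top$, every row of $E'^\top$ is supported in $T$. Hence $T'=T$ and $O_{22}=I$. It follows that $O_{11}=I$ and $P'=P$, and that $O_{12}=P^{-1}(\gamma'-\gamma)$ is skew-symmetric. Its diagonal entries $(P^{-1})_{jj}(\gamma_j'-\gamma_j)$ must vanish. Thus $\gamma'=\gamma$, $O_{12}=0$ and $R=I$.

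We now have $L'=L$ and $S'=S$, and their behaviour at infinity gives $X'=X$. By (5), $(A-A')\begin{bmatrix}L\\S\end{bmatrix}=0$, so $A'=A$ by Lemma 2(i). Equations (2) and (4) give equal noise levels. Finally, $\psi$ is the identity, so genes $e$ and $f$ have the same rates and loadings in both networks. Their variances give the same noise levels. ∎

## E Proof of Theorem 2

**Part (a).** We have

$$d-1-\tfrac12n(n+1)=k(n+2)-\tfrac12(n-1)(n-2).$$

The right side is concave in $n$, positive at $n=k$, and equal to $k-3>0$ at $n=2k+4$. Near a generic point, $\mathrm dC$ has constant rank. The local fibre is therefore a manifold of dimension at least two, whereas an equivalence class has dimension one.

**A surjectivity observation.** Take $k$ uncoupled generic modules. In each, scale the regulator's $(a,b)$, vary $\beta$, and vary the reporter's noise. These three operations act triangularly and invertibly on $(C_{mm},C_{mr},C_{rr})$. By Lemma 3, $\mathrm dC$ is therefore surjective even with all degradation rates held fixed. This remains true after deleting any reporters, so it gives witnesses for all $k\le n\le2k$.

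**Part (b).** Let $\alpha_T$ and $B_T$ be the restrictions of $\alpha$ and $B$ to the regulators. The feedback modes are the roots of

$$\Delta(s)=\det\big((s+\alpha_T)(s+\gamma)-B_T\big).$$

A polynomial change of the variables $B_T$ turns $\Delta$ into the determinant of a matrix of indeterminates. By Gauss's lemma, $\Delta$ is irreducible over $\mathbb Q(\theta)$. Its roots are thus simple, and none is a root of a principal minor $\Delta_j$ of order $k-1$. Implicit differentiation gives

$$\kappa(m_j)=(\lambda+\gamma_j)\frac{\Delta_j(\lambda)}{\Delta'(\lambda)},\qquad \kappa(p_j)=(\lambda+\alpha_j)\frac{\Delta_j(\lambda)}{\Delta'(\lambda)} .$$

Suppose that these are constant on the local fibre. By the Jacobian criterion they are algebraic over $\mathbb Q(C)$, and so is

$$y_j=\frac{\kappa(m_j)}{\kappa(p_j)-\kappa(m_j)}=\frac{\lambda+\gamma_j}{\alpha_j-\gamma_j}.$$

Conjugating over $\mathbb Q(\theta)$ shows the same for $\tilde y_j$, defined with another root $\tilde\lambda$. Now

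$$\alpha_j-\gamma_j=\frac{\lambda-\tilde\lambda}{y_j-\tilde y_j},\qquad \gamma_j=y_j(\alpha_j-\gamma_j)-\lambda .$$

So $\alpha_T$ and $\gamma$ are algebraic over $\mathbb Q(C,\lambda,\tilde\lambda)$. The generic rank of $\mathrm d(C,\alpha_T,\gamma)$ is then at most $\frac12n(n+1)+2$.

For $n\le2k$, the observation above gives rank $\frac12n(n+1)+2k$, a contradiction.

For $n=2k+h$ with $1\le h\le4$, the rank bound forces a kernel of dimension at least

$$(5-h)k-\tfrac12(h-1)(h-2)-1$$

at every point. Consider $k$ uncoupled generic modules with $h$ generic extra followers. On the kernel, the couplings vanish by Lemma 3. Fixing the $h$ extra rates removes at most $h$ dimensions. Each module variation lies in the three-dimensional space that fixes its covariance and its $\alpha,\gamma$. On that space, the map $\delta\mapsto\delta F$ is injective by Lemma 4. Each condition $\delta F(s_e)=0$ at a generic rate therefore removes one dimension, as long as any remain.

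The kernel thus has dimension at most $h+k\max(3-h,0)$. For $k\ge9$, this is smaller than the lower bound for each $h$, again a contradiction.

**Part (c).** Choose $k$ generic modules with all rates close to one. Let the self-regulation be slightly below $\alpha\gamma$ in the first module and close to zero in the others. The dominant eigenvalue $\lambda$ is then real, simple, negative and as close to zero as we wish. Its only nonzero participation factors are

$$\frac{\lambda+\gamma}{2\lambda+\alpha+\gamma}\qquad\text{and}\qquad\frac{\lambda+\alpha}{2\lambda+\alpha+\gamma},$$

at the first regulator's mRNA and protein. Both are as close to $\frac12$ as we wish.

By changing units, possibly including the reporter's sign, and adjusting the reporter's noise, give every module unit mRNA variances and the same small positive correlation. These operations preserve the spectrum, the participation factors and the conclusion of Lemma 3.

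Partition the genes into $n-k$ pairs and $2k-n$ singletons. For each gene $j$, assign the modules to these $k$ parts so that $j$ is the regulator of the first module. Delete the reporters of modules assigned to singletons. The resulting $n$ networks have the same covariance $C_0$, and $\mathrm dC$ is surjective at each. Each has a neighbourhood on which the required inequalities hold and whose image contains a neighbourhood of $C_0$. Take $\mathcal O$ to be the intersection of these $n$ neighbourhoods of $C_0$. ∎

## F Proof of Theorem 3

**Part (a).** By (2), $M$ agrees with $\alpha C+C\alpha$ off the diagonal. Since $V_2$ and $V_3$ have full column rank, $M_{32}^+=(V_2^\top)^+JV_3^+$. Hence $M_{12}M_{32}^+M_{31}=V_1JV_1^\top$, and Step 1 is exact.

It follows that $\operatorname{im}U=\operatorname{im}V$. Equation (3) reads

$$CE=\alpha X+(X\gamma-BP).$$

So regulators have zero residual, while followers do not by Assumption 1. Because $W$ has rank $4k$, the decomposition into $\alpha\operatorname{im}V$ and $\operatorname{im}V$ is unique. Step 2 therefore returns $T$ and $X$.

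By (3), $BP=Y+X\gamma$. Thus

$$\Xi=V\begin{bmatrix}P&0\\-\gamma&I\end{bmatrix},\qquad M=\Xi\begin{bmatrix}0&P^{-1}\\P^{-1}&\gamma P^{-1}+P^{-1}\gamma\end{bmatrix}\Xi^\top .$$

The first identity shows that $\Xi$ has full column rank. The second then identifies $H$ and proves Step 3.

**Part (b).** It suffices to find witnesses for the ranks of $V_l$, $W$ and each $[W\ C_j]$. Use uncoupled standard regulators. In each group, give the five followers distinct rates and loading one on their regulator. Set all other entries of $B$ to zero.

Within a group, the rows of $V$ are $(0,1)$ and $(1,S(s_i))$. Any two are independent, since $S$ is strictly decreasing. After multiplication by $(s+1)^2$, a follower's row of $W$ is

$$\big(s(s+1)^2,\ s(s+2),\ (s+1)^2,\ s+2\big).$$

These polynomials form a basis of the cubics, so any four followers of a group give rank four.

Hence $W$ has rank $4k$ even after deleting any follower row $j$, which means $e_j\notin\operatorname{im}W$. Changing $a_j$ adds a multiple of $e_j$ to $C_j$ and leaves $W$ unchanged. So $[W\ C_j]$ has rank $4k+1$ for some $a_j$. ∎

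## G Proofs of Theorem 4 and Proposition 1

**Proof of Theorem 4.** Write $x\lesssim y$ if $x\le\Lambda^cy$ for an absolute constant $c$. Let $\epsilon_0$ be the largest entrywise error of the sample covariance. Bernstein's inequality for products of Gaussians and a union bound give $\epsilon_0\lesssim\sqrt{\log(n/\zeta)/N}$ with probability at least $1-\zeta$. By the choice of $c_0$, we may assume that $\epsilon_0\le\Lambda^{-c}\epsilon$ for any required absolute $c$.

We use the following consequence of Weyl's inequality and Wedin (1973). If $\Omega$ has rank $q$ and smallest nonzero singular value $\sigma$, and $\|\widehat\Omega-\Omega\|_2\le\sigma/4$, then

$$\|[\widehat\Omega]_q^+-\Omega^+\|_2\le8\|\widehat\Omega-\Omega\|_2/\sigma^2 .$$

*Step 1.* The entries of $M$ are $\lesssim1$, and $\sigma_{2k}(M_{32})\ge n/\Lambda^2$. The spectral error of $\widehat M_{32}$ is $\lesssim n\epsilon_0$. Its truncated pseudoinverse therefore has norm $\lesssim1/n$ and error $\lesssim\epsilon_0/n$. Rows of $M_{12}$ and columns of $M_{31}$ have norm $\lesssim\sqrt n$ and error $\lesssim\sqrt n\,\epsilon_0$. Hence every entry of $\widehat M-M$ is $\lesssim\epsilon_0$.

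*Step 2.* Compare $\widehat U=\widehat M\widehat Q/\sqrt n$ with

$$U=M\widehat Q/\sqrt n=V\Gamma,\qquad \Gamma=JV^\top\widehat Q/\sqrt n .$$

Their entries differ by $\lesssim\epsilon_0$, and $\|\Gamma\|_2\lesssim1$. Also $\sigma_{\min}(\widehat U)=\sigma_{2k}(\widehat M)/\sqrt n\gtrsim\sqrt n$, so the same bound holds for $U$. Since $\|V\|_2\lesssim\sqrt n$, we get $\sigma_{\min}(\Gamma)\gtrsim1$.

Thus $[\alpha U\ U]=W\operatorname{diag}(\Gamma,\Gamma)$ has the same image as $W$, entries $\lesssim1$, and smallest singular value $\gtrsim\sqrt n$. Its pseudoinverse has norm $\lesssim n^{-1/2}$ and error $\lesssim n^{-1/2}\epsilon_0$. The regression coefficients therefore have norm $\lesssim1$ and error $\lesssim\epsilon_0$. The residuals and the vectors $Ux_j$ have entrywise error $\lesssim\epsilon_0$. The gap $1/\Lambda$ in Assumption 2 gives $\widehat T=T$.

*Step 3.* The factorization of $\Xi$ in Appendix F gives $\sigma_{\min}(\Xi)\gtrsim\sqrt n$. The same bounds yield $\|\widehat H-H\|_2\lesssim\epsilon_0$. Since $(H_{12})_{jj}\ge1/P_{jj}\ge1/\Lambda$, the entrywise errors of $\widehat\gamma$ and $\widehat B$ are $\lesssim\epsilon_0$, and hence at most $\epsilon$.

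*Participation factors.* We follow the resolvent argument of Anonymous (2027, Appendix I). We have $\|\widehat A_T-A_T\|_2\le2k\epsilon\le1/(2r)$. By the Neumann series, the circle still encloses exactly one eigenvalue, and the two resolvents differ on it by at most $4kr^2\epsilon$. Integration over the circle bounds the difference of the spectral projectors by $2k\delta_\lambda r^2\epsilon$. ∎

**Proof of Proposition 1.** The upper bounds follow from compactness and Lemma 1.

The row of $W$ for a follower $(s,u)$ is the transpose of the vector with blocks $su$, $sS(s)u$, $u$ and $S(s)u$. By (8) and Lemma 2(i), applied to the regulator block, its $4k$ coordinates are linearly independent functions of $(s,u)$. Their second-moment matrix is therefore positive definite. The law of large numbers gives the singular-value bounds.

For the residual bound, let $\ell$ be any vector with $\ell^\top[V\ \alpha V\ \alpha^2V]=0$. Equation (2) gives $(\alpha+\alpha_jI)C_j=Me_j+a_je_j$. Since $\ell$ annihilates $Me_j$ and $(\alpha+\alpha_jI)\Pi C_j$, we obtain

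$$a_j\ell_j=\ell^\top(\alpha+\alpha_jI)(C_j-\Pi C_j). \tag{15}$$

The follower rows $z_i^\top$ of $[V\ \alpha V\ \alpha^2V]$ are bounded and i.i.d. They lie almost surely in the image of $\Omega=\mathbb E\,z_iz_i^\top$. With probability tending to one,

$$\Omega_j=\sum_{i\notin T\cup\{j\}}z_iz_i^\top\succeq\tfrac n2\,\Omega$$

for all followers $j$ simultaneously. Then

$$\ell=e_j-\sum_{i\notin T\cup\{j\}}(z_i^\top\Omega_j^+z_j)\,e_i$$

is an annihilator with $\ell_j=1$, and $\|\ell\|_1$ is bounded independently of $n$. By (15), $\|C_j-\Pi C_j\|_\infty$ is bounded below by a positive constant. ∎

## H Limitations

The results concern the linearized stationary model with independent noise sources. They do not cover protein-protein interactions or hidden sources of variation other than the regulator proteins. Theorem 1 is a generic statement and compares only networks with at most $k$ regulators. Whether uniqueness already holds at $n=2k+5$ or $n=2k+6$ remains open.

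The reconstruction procedure needs the mRNA degradation rates and at least $6k$ genes, and we give no efficient algorithm at the threshold. The constant $\Lambda$ grows as the lifetimes become equal or as the variance diverges at the tipping point, so Theorem 4 is not uniform in either limit. We report no experiments.
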